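\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\EM}{E_{\rm M}}
\newcommand{\RM}{R_{\rm M}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Computation of Marton's error exponent for discrete memoryless sources in polynomial time on average over the rate and the distortion level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marton's error exponent for lossy source coding is the value of a non-convex program. Jitsumatsu reduced its inverse function to a search over two parameters, and Ye et al.\ reduced the search to one. Both use grids whose error is not bounded. For finite alphabets and a positive distortion level, we show that one explicit correction term makes the two-parameter expression convex-concave on each cell of a dyadic partition of the slope axis. The corrected expression converges to the exponent and yields an algorithm with a certified error $\epsilon$. Fix any source and any distortion matrix with entries in $[0,1]$ and a zero in each row. On average over the rate and the distortion level, the algorithm solves $O(\log(1/\epsilon))$ convex-concave problems. For rational data, its average running time is polynomial in the input length and $\log(1/\epsilon)$. We also prove that the inverse function has no such algorithm unless $\mathrm{NP}=\mathrm{ZPP}$.
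\end{abstract}

\section{Introduction}
A fixed-length lossy source code usually fails to reproduce some source sequences within the prescribed distortion. At rates above Shannon's rate-distortion function~\cite{Shannon}, the probability of failure can be made exponentially small in the block length. This paper asks how much computation is needed to find the best exponent to many digits.

Let $P$ be the distribution of a discrete memoryless source on a finite alphabet $\X$, let $\Y$ be a finite reproduction alphabet, and let $d$ be a distortion measure. We assume throughout that
\begin{align}
P(x)>0,\qquad 0\le d(x,y)\le 1,\qquad \min_{y'} d(x,y')=0\qquad\text{for all }x,y. \label{assumption}
\end{align}
The first two conditions are normalizations, and the third is also assumed in~\cite{Jitsumatsu}. For a distribution $q$ on $\X$, the rate-distortion function $R(\Delta|q)$ is the least mutual information $I(X;Y)$ subject to $X\sim q$ and $\mathrm{E}[d(X,Y)]\le\Delta$. Marton's exponent~\cite{Marton} and its inverse function~\cite{Harutyunyan} are
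\begin{align}
\EM(R|\Delta)=\min_{q:\,R(\Delta|q)\ge R}D(q\|P),\qquad
\RM(E|\Delta)=\max_{q:\,D(q\|P)\le E}R(\Delta|q).
\end{align}
We allow every real $R$, and an empty minimum is $+\infty$.

Ahlswede~\cite{Ahlswede} found that $R(\Delta|q)$ can have local maxima in $q$ that are not global, so that $\EM$ can jump. Arimoto's algorithm~\cite{Arimoto} evaluates the convex program
\begin{align}
\Gamma(\rho,\nu)=\min_{p}\log\sum_x P(x)\Big(\sum_y p(y)\e^{-\nu d(x,y)}\Big)^{-\rho},\qquad \rho,\nu\ge0, \label{Gamma}
\end{align}
where $p$ ranges over the distributions on $\Y$. It was designed for Blahut's exponent~\cite{Blahut}, which is only the lower convex envelope of $\EM$; see~\cite{ArikanMerhav,Jitsumatsu}. Jitsumatsu~\cite[Theorem 1]{Jitsumatsu} showed that the same program gives the exact inverse function:
\begin{align}
\RM(E|\Delta)=\sup_{\nu\ge0}\inf_{\mu>0}\big[-\nu\Delta+\mu E+\mu\Gamma(1/\mu,\nu)\big]. \label{known}
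\end{align}
The optimization over $(\mu,\nu)$ is non-convex, and he performed it on a two-dimensional grid.

Our contribution is a parametric expression that makes the grid unnecessary. It splits the outer optimization into convex-concave problems and comes with explicit error bounds. On average over $(R,\Delta)$, only a bounded number of these problems matter at each resolution. As a result, $O(\log^3(1/\epsilon))$ evaluations of~(\ref{Gamma}) suffice on average to enclose $\EM(R|\Delta)$ in an interval of length $\epsilon$. The constant is polynomial in $\log(1/\min_xP(x))$ and does not depend on $d$ or $|\Y|$. Only the two numbers $R$ and $\Delta$ are averaged. The source and the distortion measure are arbitrary subject to~(\ref{assumption}).

It is essential here to compute the exponent itself. We construct sources for which high-precision computation of $\RM$ is NP-hard at all points of a fixed rectangle at once. Thus the continuous function $\RM$ stays hard under averaging, while the discontinuous function $\EM$ becomes tractable.

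\subsection{Relation to earlier methods}
The closest work after~\cite{Jitsumatsu} is that of Ye et al.~\cite{Ye}. They treat both $\EM$ and $\RM$, observe that the problem is convex when the slope $\nu$ is fixed, and prove the convergence of an alternating method for each fixed slope. The slope is then searched on a uniform grid. Neither paper bounds the error caused by its grid, and~\cite[Section II-D]{Jitsumatsu} leaves this question open. Section~\ref{sec:examples} shows that a grid of slopes fixed in advance needs at least a constant times $\epsilon^{-1/2}$ points, even for a binary source.

Several of our tools come from global optimization. Convexification by a quadratic term on each cell is the idea of the $\alpha$BB method~\cite{alphaBB}. The number of cells that survive near a non-degenerate optimum is studied as the cluster problem~\cite{DuKearfott,Wechsung}. Averaging over a perturbation of the input is smoothed analysis~\cite{SpielmanTeng}; see~\cite{BeierVocking} for the isolation of optima by random coefficients,~\cite{KelnerNikolova} for low-rank non-convex problems, and~\cite{CortildCartis} for iterative methods. An integrated second-order estimate for convex functions, similar in spirit to Lemma~\ref{lem:count}, appears in~\cite{Carlier}.

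Two further ingredients are needed for Marton's problem. One is a curvature bound for the non-smooth function $\Gamma$, which lets us subdivide a single variable whatever the alphabet sizes are. The other is a count of cells that remains valid near the jumps of $\EM$, where the multiplier $\rho$ has no uniform bound.

\subsection{Paper organization}
Section~II states the parametric expression, the algorithm, its cost, and the results on the inverse function. Section~III discusses two examples. Theorem~\ref{thm:main} is proved in Section~IV, and the other theorems are proved in the appendices. Logarithms without a base are natural. The letter $C$ denotes absolute constants that may change from line to line.

\section{Main Results}
\subsection{Convex-concave parametric expression of the Marton exponent}
Fix a power of two $L\ge2$ such that
\begin{align}
L\ge 1+\log\frac1{\min_xP(x)}.
\end{align}
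Then $\log|\X|\le L-1$, and $D(q\|P)\le L-1$ for all $q$. Hence the truncation
\[
\bar E(R|\Delta)=\min\{\EM(R|\Delta),L\}
\]
equals $\EM\le L-1$ when $\EM$ is finite, and equals $L$ otherwise. We take $0<\Delta\le1$ and put $M=\lceil\log_2(L/\Delta)\rceil$.

\begin{definition}
For integers $m,k\ge0$, divide $J_m=[2^m-1,2^{m+1}-1]$ into $2^k$ closed intervals of equal length, called \emph{cells of depth $k$}. Let $\mathcal I_k$ be the set of these cells with $0\le m<M$, and put $\theta_k=2^{1-k}L$. For $I=[a,b]\in\mathcal I_k$, define
\begin{align}
c_I(\nu)&=\frac{\theta_k^2}{8}\Big[2-\Big(\frac{\nu-a}{b-a}\Big)^2\Big],\\
K_I(\rho,\nu)&=\rho(R+\nu\Delta)-\Gamma(\rho,\nu)-\rho^2c_I(\nu),\\
\ell(I)&=\min_{\nu\in I}\max_{\rho\ge0}K_I(\rho,\nu).
\end{align}
The cell $I$ is \emph{active} if $\ell(I)\le\bar E(R|\Delta)+\theta_k^2$. The number of active cells in $\mathcal I_k$ is $N_k(R,\Delta)$.
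\end{definition}

The exponent vanishes for $R\le R(\Delta|P)$, so we count active cells on
\[
\Omega=\{(R,\Delta):\ 0<\Delta\le1,\ R(\Delta|P)<R\le L\}.
\]

\begin{theorem}\label{thm:main}
Assume~(\ref{assumption}).
\begin{enumerate}[a)]
\item For every $R$, every $0<\Delta\le1$ and every cell $I$, the function $K_I(\rho,\nu)$ is concave in $\rho\ge0$ and convex in $\nu\in I$.
\item For every $R$, every $0<\Delta\le 1$ and every $k\ge0$,
\begin{align}
\inf_{u\ge0}\Big\{\EM(R-u|\Delta)+\frac{u^2}{\theta_k^2}\Big\}\le\min_{I\in\mathcal I_k}\ell(I)\le\EM(R|\Delta). \label{sandwich}
\end{align}
Moreover, including at jumps and infinite values,
\begin{align}
\EM(R|\Delta)=\lim_{k\to\infty}\min_{I\in\mathcal I_k}\min_{\nu\in I}\max_{\rho\ge0}
\big[\rho(R+\nu\Delta)-\Gamma(\rho,\nu)-\rho^2c_I(\nu)\big]. \label{expression}
\end{align}
\item For every $k\ge0$,
\begin{align}
\Big(\iint_\Omega N_k(R,\Delta)^{3/2}\,\mathrm dR\,\mathrm d\Delta\Big)^{2/3}\le CL^{5/2}. \label{moment}
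\end{align}
Furthermore, $\sup_kN_k(R,\Delta)<\infty$ for almost every $(R,\Delta)\in\Omega$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:proof} contains the proof. If $\EM(R|\Delta)$ is finite and $\EM(R|\Delta)-\EM(R-u|\Delta)\le Au$ for all $u\ge0$, then~(\ref{sandwich}) bounds the error at depth $k$ by $A^2L^24^{-k}$. Part c) is what makes the expression useful for computation: there are $M2^k$ cells of depth $k$, but the bound on the active ones does not grow with $k$.

\subsection{Computation method for $\EM(R|\Delta)$}
To \emph{evaluate} a cell $I$ of depth $k$ means to find a number $\hat\ell(I)$ with
\begin{align}
\ell(I)-\theta_k^2\le\hat\ell(I)\le\ell(I). \label{evaluate}
\end{align}
By Theorem~\ref{thm:main} a), two nested ternary searches do this using approximate values of $\Gamma$ alone. Algorithm~\ref{alg:search} repeatedly halves the cell with the smallest value. Algorithm~\ref{alg:enclose} calls it at two nearby rates and so obtains a lower and an upper bound.

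\begin{algorithm}[t]
\caption{Adaptive search with tolerance $0<\delta\le1$}\label{alg:search}
\begin{algorithmic}[1]
\Procedure{Search}{$R,\Delta,\delta$}
\State Compute $R-R(\Delta|P)$ within $\delta/2$. If the result is at most $\delta/2$, \Return $0$.
\State Put $k_\delta=\lceil\log_2(2L^2/\delta)\rceil$. Evaluate the cells of $\mathcal I_0$ and store them in a list.
\Loop
\State Select a cell $I$ in the list with the smallest $\hat\ell(I)$.
\State If $\hat\ell(I)\ge L$, \Return $L$.
\State If $I$ has depth $k_\delta$, \Return $\hat\ell(I)$.
\State Replace $I$ by its two halves and evaluate them.
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Enclosure of the Marton exponent with error $0<\epsilon\le1/2$}\label{alg:enclose}
\begin{algorithmic}[1]
\For{$t=0,1,2,\ldots$}
\State $\delta_t\gets2^{-t-2}\epsilon$
\State $E^-\gets$ \Call{Search}{$R,\Delta,\delta_t$}
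\State $E^+\gets\delta_t+{}$\Call{Search}{$R+\delta_t,\Delta,\delta_t$}
\If{$E^+-E^-\le\epsilon$}
\State \Return $+\infty$ if $E^->L-1$, and the interval $[E^-,E^+]$ otherwise.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Computational cost}
Let $\mathcal Q=(0,L-1]\times(0,1]$. At all other points with $R,\Delta>0$ the exponent is infinite.

\begin{theorem}\label{thm:cost}
Assume~(\ref{assumption}), and let $0<\delta\le1$ and $0<\epsilon\le1/2$.
\begin{enumerate}[a)]
\item For every $(R,\Delta)\in(0,L]\times(0,1]$, Algorithm~\ref{alg:search} returns a number in
\begin{align}
\big[\bar E(R-\delta|\Delta)-\delta,\ \bar E(R|\Delta)\big] \label{output}
\end{align}
after evaluating at most $8ML^2/\delta$ cells. For almost every such point it evaluates $O(\log(1/\delta))$ cells as $\delta\to0$, with a constant depending on the instance.
\item For $(R,\Delta)\in\mathcal Q$, Algorithm~\ref{alg:enclose} halts if $\bar E(\cdot|\Delta)$ is continuous at $R$. Whenever it halts, it either reports correctly that $\EM(R|\Delta)=+\infty$, or returns an interval of length at most $\epsilon$ containing $\EM(R|\Delta)$.
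\item Let $T_{\rm cell}$ and $T_\Gamma$ be the numbers of evaluations of cells and of $\Gamma$ in Algorithm~\ref{alg:enclose}. Then
\begin{align}
\iint_{\mathcal Q}T_{\rm cell}\,\mathrm dR\,\mathrm d\Delta\le CL^3\log\frac L\epsilon,\qquad
\iint_{\mathcal Q}T_\Gamma\,\mathrm dR\,\mathrm d\Delta\le CL^3\log^3\frac L\epsilon. \label{cost}
\end{align}
\item Let $P$, $d$ and $\epsilon$ be rational, let $L$ be within a constant factor of its least admissible value, and let the binary digits of $R$ and $\Delta$ be read on demand. Algorithm~\ref{alg:enclose} can be implemented so that its number of bit operations, integrated over $\mathcal Q$, is polynomial in the input length and $\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cost}. If $(R,\Delta)$ has a density on $\mathcal Q$ bounded by $\phi$, the expected costs are at most $\phi$ times these integrals. In particular, one may draw the point from any square of side $\sigma$ in $\mathcal Q$ and take $\phi=\sigma^{-2}$. The precision $\epsilon$ can be exponentially smaller than $\sigma$.

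For each $\Delta$, the condition in b) excludes only countably many rates. Some exclusion is unavoidable, since finitely many digits of $R$ do not determine the value at a jump larger than $\epsilon$. Part d) uses the ellipsoid method for~(\ref{Gamma}); we do not claim the same running time with Arimoto's iteration.

\subsection{Comparison with the inverse function}
The correction term also applies directly to Jitsumatsu's formula~(\ref{known}), with an error bound at every point.

\begin{theorem}\label{thm:inverse}
Assume~(\ref{assumption}). For $E\ge0$, $0<\Delta\le1$ and $k\ge0$, put
\begin{align}
R_k(E|\Delta)=\max_{I\in\mathcal I_k}\max_{\nu\in I}\inf_{\mu>0}\Big[-\nu\Delta+\mu E+\mu\Gamma(1/\mu,\nu)+\frac{c_I(\nu)}{\mu}\Big].
\end{align}
The bracket is convex in $\mu>0$ and concave in $\nu\in I$, and
\[
\RM(E|\Delta)\le R_k(E|\Delta)\le\RM(E|\Delta)+\theta_k\sqrt E.
\]
\end{theorem}

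The proof is in Appendix~\ref{app:inverse}. The average running time of Theorem~\ref{thm:cost}, however, does not carry over. Define
\[
F_0(\nu)=-\log\frac{1+\e^{-\nu/2}+\e^{-\nu}}3,\qquad R^\circ(\Delta)=\sup_{\nu\ge0}[F_0(\nu)-\nu\Delta].
\]

\begin{theorem}\label{thm:hard}
Let $\Phi$ be a 3-CNF formula with at most $n$ variables and at most $n$ clauses, where $n$ exceeds an absolute constant. One can construct in polynomial time a uniform source and a distortion measure with values in $\{0,\frac12,1\}$, satisfying~(\ref{assumption}), such that for all $E\ge1$ and all $\Delta\in[\frac18,\frac38]$,
\begin{align}
\RM(E|\Delta)&=R^\circ(\Delta)&&\text{if $\Phi$ is unsatisfiable},\\
\RM(E|\Delta)&\ge R^\circ(\Delta)+(34n)^{-24n}&&\text{if $\Phi$ is satisfiable}.
\end{align}
Consequently, suppose that an algorithm outputs $\RM(E|\Delta)$ within $\epsilon$ whenever it halts, and that its running time, averaged over $(E,\Delta)\in[1,2]\times[\frac18,\frac38]$, is polynomial in the input length and $\log(1/\epsilon)$. Then $\mathrm{NP}=\mathrm{ZPP}$.
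\end{theorem}

Here $\mathrm{ZPP}$ is the class of problems decidable without error in expected polynomial time. The proof is in Appendix~\ref{app:hard}. The theorem is consistent with Theorem~\ref{thm:cost}: for an unsatisfiable formula, the whole rectangle of pairs $(E,\Delta)$ corresponds to the curve $R=R^\circ(\Delta)$, which has zero area.

\section{Examples}\label{sec:examples}
Both examples are analytical; we report no numerical experiments.

The first shows that a fixed grid cannot match~(\ref{cost}). Take $P=(0.8,0.2)$ and the Hamming distortion. Let $h$ and $D_2$ be the binary entropy and divergence. Consider the region
\[
0.05\le\Delta\le0.15,\qquad R=h(t)-h(\Delta),\qquad 0.3\le t\le0.4,
\]
on which $\EM(R|\Delta)=D_2(t\|0.2)$. A grid method replaces the maximum of $f(q,\nu)-\nu\Delta$ in formula~(\ref{RD}) below by a maximum over $N$ slopes fixed in advance. Suppose that it solves everything else exactly.

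A distribution $q$ that is feasible for the grid problem has smaller mass $t'\in[t,1/2]$. Put $s_\nu=\min\{(1+\e^\nu)^{-1},0.3\}$. Then $\nu(s_\nu-\Delta)\le h'(s_\nu)(s_\nu-\Delta)$. Applying~(\ref{RD}) at the level $s_\nu$ gives
\[
f(q,\nu)-\nu\Delta\le h(t')-h(s_\nu)+\nu(s_\nu-\Delta)\le h(t')-h(\Delta)-D_2(\Delta\|s_\nu).
\]
At least half of the levels $\Delta$ lie at distance at least $1/(40N)$ from all $N$ numbers $s_\nu$. For these levels, Pinsker's inequality forces $h(t')\ge h(t)+1/(800N^2)$. On $[0.3,0.5]$ we have $h'\le1$, and $D_2(\cdot\|0.2)$ has derivative greater than $1/2$. The error is therefore at least $1/(1600N^2)$ on half of the region. Accuracy $\epsilon$ on more than half of it requires $N\ge\epsilon^{-1/2}/40$.

The second is Ahlswede's example with parameters \#1 of~\cite[Table I]{Jitsumatsu}, whose exponent has a jump. It has $520$ letters and $\min_xP(x)=1/800$, so $L=8$ is admissible. After $d$ and $\Delta$ are divided by the largest distortion, Theorem~\ref{thm:inverse} gives an error of at most $2^{4-k}\sqrt E$ at depth $k$. The averages in Theorem~\ref{thm:cost} include the rates arbitrarily close to the jump.

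\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The proof has five steps. We first collect facts about a fixed slope, and then bound the curvature of $\Gamma$, which gives part a). The third step rewrites $\ell(I)$ as a penalized form of Marton's problem and gives part b). The last two steps count the active cells, on average and almost everywhere.

We use the following case of Sion's theorem~\cite{Sion}. If a continuous function on a product of two convex sets is convex in one variable and concave in the other, and one of the sets is compact, then the infimum over the first variable and the supremum over the second commute.

\subsubsection{The problem at a fixed slope}
Put
\[
\jmath_p(x,\nu)=-\log\sum_yp(y)\e^{-\nu d(x,y)},\qquad f(q,\nu)=\min_p\sum_xq(x)\jmath_p(x,\nu).
\]
As a function of $\nu$, $\jmath_p$ is concave, vanishes at $0$, and has derivative in $[0,1]$. Thus $f$ is non-negative, continuous, concave in each argument separately, and $1$-Lipschitz in $\nu$. The classical parametric formula (see~\cite{CsiszarKorner} and~\cite[Lemma 2]{Jitsumatsu}) is
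\begin{align}
R(\Delta|q)=\sup_{\nu\ge0}[f(q,\nu)-\nu\Delta]. \label{RD}
\end{align}
As in~\cite{Jitsumatsu}, the Gibbs variational formula and Sion's theorem give
\begin{align}
\Gamma(\rho,\nu)=\min_p\max_q\Big[\rho\sum_xq(x)\jmath_p(x,\nu)-D(q\|P)\Big]=\max_q[\rho f(q,\nu)-D(q\|P)]. \label{dual}
\end{align}
The next lemma is a standard consequence of the Kuhn--Tucker conditions.

\begin{lemma}\label{lem:KKT}
If $q$ has full support and $p$ attains $f(q,\nu)$, then $\jmath_p(x,\nu)\le\log(1/q(x))$ for all $x$.
\end{lemma}
\begin{IEEEproof}
The derivative of the objective at $p$ toward the point mass at $y$ is non-negative. Hence $\sum_{x'}q(x')\e^{\jmath_p(x',\nu)-\nu d(x',y)}\le1$. Choose $y$ with $d(x,y)=0$ and keep only the term $x'=x$.
\end{IEEEproof}

It follows, by continuity for general $q$, that $f(q,\nu)\le\log|\X|\le L-1$. So the supremum in~(\ref{RD}) is attained at some $\nu\le(L-1)/\Delta\le2^M-1$. This slope lies in a cell of $\mathcal I_k$ for every $k$.

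Now use the minimizer $p$ of $f(P,\nu)$ as a candidate in $f(q,\nu)$. Lemma~\ref{lem:KKT} gives $0\le\jmath_p\le L$, so Pinsker's inequality yields
\begin{align}
f(q,\nu)\le f(P,\nu)+L\sqrt{D(q\|P)}. \label{Pinsker}
\end{align}
Define $F(E,\nu)=\max\{f(q,\nu):D(q\|P)\le E\}$. It is continuous in $\nu$, concave and non-decreasing in $E$, and
\begin{align}
\RM(E|\Delta)=\max_{\nu\ge0}[F(E,\nu)-\nu\Delta]. \label{RMF}
\end{align}
For $0\le E<E'$, concavity and~(\ref{Pinsker}) give
\begin{align}
F(E',\nu)-F(E,\nu)\le\frac{E'-E}{E'}[F(E',\nu)-F(0,\nu)]\le\frac{L(E'-E)}{\sqrt{E'}}. \label{modulus}
\end{align}
Finally, the definition of $\EM$ and~(\ref{RD}) show that
\begin{align}
0\le E<\EM(R|\Delta)\quad\Longrightarrow\quad F(E,\nu)<R+\nu\Delta\ \text{ for all }\nu\ge0. \label{below}
\end{align}

\subsubsection{A curvature bound}
The function $f$ need not be jointly concave. The following lemma shows that the divergence and one explicit function of $\nu$ compensate for this.

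\begin{lemma}\label{lem:curvature}
For every $\rho\ge0$, the function
\[
\Psi(q,\nu)=\rho f(q,\nu)-D(q\|P)+\rho^2L^2\log(1+\nu)
\]
is jointly concave. Consequently, $\Gamma(\rho,\nu)+\rho^2L^2\log(1+\nu)$ is concave in $\nu\ge0$.
\end{lemma}
\begin{IEEEproof}
Fix $q$ of full support, $\nu>0$, and a minimizer $p$ of $f(q,\nu)$. Let primes denote derivatives in $\nu$. Concavity gives $\nu\jmath_p'\le\jmath_p$, so Lemma~\ref{lem:KKT} implies $0\le(1+\nu)\jmath_p'(x,\nu)\le1+\log(1/q(x))$. The function $(1+\log z)^2$ is concave on $z\ge1$. By Jensen's inequality,
\begin{align}
\sum_xq(x)\jmath_p'(x,\nu)^2\le\frac{(1+\log|\X|)^2}{(1+\nu)^2}\le\frac{L^2}{(1+\nu)^2}. \label{secondmoment}
\end{align}
Let $\Psi_p$ be obtained from $\Psi$ by using this fixed $p$ in place of the minimum. Then $\Psi_p\ge\Psi$, with equality at $(q,\nu)$. Along a line $(q+tv,\nu+ts)$ with $\sum_xv(x)=0$,
\begin{align*}
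\frac{\mathrm d^2\Psi_p}{\mathrm dt^2}\Big|_{t=0}
&=\sum_x\Big[2\rho s\,v(x)\jmath_p'+\rho s^2q(x)\jmath_p''-\frac{v(x)^2}{q(x)}\Big]-\frac{\rho^2L^2s^2}{(1+\nu)^2}\\
&\stackrel{\rm(a)}\le\rho^2s^2\Big[\sum_xq(x)(\jmath_p')^2-\frac{L^2}{(1+\nu)^2}\Big]\stackrel{\rm(b)}\le0.
\end{align*}
Step (a) uses $\jmath_p''\le0$ and completes the square in $v(x)$. Step (b) is~(\ref{secondmoment}).

Suppose that $\Psi$ falls below its chord on a segment in the relative interior of the domain, parametrized by $t\in[0,1]$. For small $\eta>0$, the function $\Psi-\text{chord}+\eta t(1-t)$ then has an interior minimum. Replacing $\Psi$ by its majorant $\Psi_p$ at that point gives a smooth function with a local minimum and with second derivative at most $-2\eta$. This is impossible. Hence $\Psi$ is concave in the relative interior, and everywhere by continuity. Maximization over $q$ preserves concavity in $\nu$, so the last claim follows from~(\ref{dual}).
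\end{IEEEproof}

\textit{Proof of Theorem~\ref{thm:main} a):}
By~(\ref{dual}), $\Gamma$ is convex in $\rho$, so $K_I$ is concave in $\rho$. A cell $I\subset J_m$ of depth $k$ has length $2^{m-k}$. Hence $-c_I''=L^24^{-m}\ge L^2/(1+\nu)^2$ on $I$, and $c_I(\nu)-L^2\log(1+\nu)$ is concave there. By Lemma~\ref{lem:curvature}, $\Gamma+\rho^2c_I$ is concave in $\nu\in I$.\hfill\IEEEQED

\subsubsection{The penalized problem}
Write $[z]_+=\max\{z,0\}$. We have
\begin{align*}
\max_{\rho\ge0}K_I(\rho,\nu)
&\stackrel{\rm(a)}=\min_q\max_{\rho\ge0}\big\{D(q\|P)+\rho[R+\nu\Delta-f(q,\nu)]-\rho^2c_I(\nu)\big\}\\
&\stackrel{\rm(b)}=\min_q\Big\{D(q\|P)+\frac{[R+\nu\Delta-f(q,\nu)]_+^2}{4c_I(\nu)}\Big\}.
\end{align*}
Step (a) uses~(\ref{dual}) and Sion's theorem, and Step (b) maximizes a quadratic. Since $0<4c_I\le\theta_k^2$, each $I\in\mathcal I_k$ has a \emph{witness} $(q,\nu,u)$ with $\nu\in I$, $u\ge0$, and
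\begin{align}
D(q\|P)+\frac{u^2}{\theta_k^2}\le\ell(I),\qquad f(q,\nu)\ge R+\nu\Delta-u. \label{witness}
\end{align}
By~(\ref{RD}), every witness satisfies
\begin{align}
D(q\|P)\ge\EM(R-u|\Delta). \label{witness2}
\end{align}
Conversely, suppose that $q^*$ attains a finite $\EM(R|\Delta)$, and let $\nu^*\le2^M-1$ attain~(\ref{RD}) for $q^*$. The penalty vanishes at $(q^*,\nu^*)$, so
\begin{align}
\ell(I)\le\EM(R|\Delta)\quad\text{for every cell $I$ containing $\nu^*$}. \label{goodcell}
\end{align}

\textit{Proof of Theorem~\ref{thm:main} b):}
Relations~(\ref{witness})--(\ref{goodcell}) prove~(\ref{sandwich}). Suppose that $\min_{I\in\mathcal I_k}\ell(I)\le A<\infty$ for infinitely many $k$. The corresponding witnesses have $u\to0$. A limit point $(q,\nu)$ of them satisfies $D(q\|P)\le A$ and $f(q,\nu)-\nu\Delta\ge R$. Hence $\EM(R|\Delta)\le A$, which proves~(\ref{expression}).\hfill\IEEEQED

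\subsubsection{Counting active cells on average}
We regard $(R,\Delta)$ as the line $\nu\mapsto R+\nu\Delta$. The next lemma says that few lines lie above a given graph while coming close to it in many cells.

\begin{lemma}\label{lem:count}
Let $\varphi$ be continuous on $J_m$, let $\kappa\ge1$, and put $\eta=\kappa\theta_k^2$. If $\varphi(\nu)\le R+\nu\Delta$ throughout $J_m$, let $n(R,\Delta)$ be the number of cells of depth $k$ in $J_m$ that contain a point with $\varphi(\nu)\ge R+\nu\Delta-\eta$. Otherwise let $n(R,\Delta)=0$. Then
\[
\int_0^{L2^{-m}}\!\!\int_{-\infty}^\infty n(R,\Delta)^{3/2}\,\mathrm dR\,\mathrm d\Delta\le C\,2^{-m}L^{7/4}\theta_k^2\kappa^{7/4}.
\]
\end{lemma}
\begin{IEEEproof}
For real $\Delta$, put $\varphi^*(\Delta)=\max_{\nu\in J_m}[\varphi(\nu)-\nu\Delta]$. Let $w(\Delta)$ be the diameter of the set of $\nu$ that attain this maximum within $\eta$. We have $n=0$ unless $\varphi^*(\Delta)\le R\le\varphi^*(\Delta)+\eta$. Every counted cell meets the set just described, so $n\le2+2^{k-m}w(\Delta)$.

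Use the smallest point of that set as a candidate at $\Delta+s$ and the largest at $\Delta-s$. For all $s>0$, this gives
\begin{align}
s\,w(\Delta)\le2\eta+\varphi^*(\Delta+s)+\varphi^*(\Delta-s)-2\varphi^*(\Delta). \label{width}
\end{align}
The function $\varphi^*$ is convex, and its derivative has total variation at most $2^m$. Its second difference in~(\ref{width}) is therefore non-negative and has integral at most $s^22^m$ over the real line. Take $s=4\eta/t$. If $w(\Delta)>t$, that second difference exceeds $2\eta$. Thus the set $\{w>t\}$ has measure at most $8\eta2^m/t^2$. With $S=L2^{-m}$,
\[
\int_0^Sw^{3/2}\,\mathrm d\Delta\le\int_0^\infty\frac32t^{1/2}\min\Big\{S,\frac{8\eta2^m}{t^2}\Big\}\mathrm dt=4S^{1/4}(8\eta2^m)^{3/4}.
\]
Since $4^k\eta=4L^2\kappa$, the integral in the lemma is at most $C\eta2^{-m}(L+L^{7/4}\kappa^{3/4})$, as required.
\end{IEEEproof}

\textit{Proof of~(\ref{moment}):}
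Write $\theta=\theta_k$, $\bar E=\bar E(R|\Delta)$, and $\|\cdot\|$ for the norm in~(\ref{moment}). Cells in $J_m$ belong to $\mathcal I_k$ only when $\Delta<L2^{-m}$. If $\theta>1$, each $J_m$ has fewer than $2L$ cells, so $\|N_k\|\le\sum_m2L(L^22^{-m})^{2/3}\le CL^{5/2}$.

Assume that $\theta\le1$. On $\Omega$ we have $0<\bar E\le L$. A witness of an active cell satisfies
\begin{align}
D(q\|P)+u^2/\theta^2\le\bar E+\theta^2. \label{active}
\end{align}
Choose one witness for each active cell. Give the cell class $0$ if $u\le2\theta^2$, and class $r\ge1$ if $2^r\theta^2<u\le2^{r+1}\theta^2$. Let $N_{m,r}$ be the number of active cells of class $r$ in $J_m$. Below, $N_{m,r}^{3/2}$ is bounded by a finite sum of Borel functions from Lemma~\ref{lem:count}, so the choice of witnesses need not be measurable.

\emph{Class $r\ge1$.} Put $g=(4^r-1)\theta^2$, and let $i$ be the largest integer with $ig<\bar E$. By~(\ref{active}), every witness of this class has $D(q\|P)<\bar E-g\le ig$. If the class is non-empty, it follows that $1\le i<L/g$. By~(\ref{below}), the function $\varphi=F(ig,\cdot)$ lies below the line $R+\nu\Delta$. By~(\ref{witness}), it comes within $2^{r+1}\theta^2$ of the line at every witness of the class. So $N_{m,r}$ is at most the function $n$ of Lemma~\ref{lem:count} for this $\varphi$ and $\kappa=2^{r+1}$. For fixed $i$, the function $\varphi$ does not depend on $(R,\Delta)$. Summing over the possible values of $i$ gives
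\begin{align}
\|N_{m,r}\|^{3/2}\le\frac Lg\,C\,2^{-m}L^{7/4}\theta^2\,2^{7(r+1)/4}\le C\,2^{-m}2^{-r/4}L^{11/4}. \label{classr}
\end{align}

\emph{Class $0$.} Let $i\ge0$ be the largest integer with $i\theta^2<\bar E$, and put $E_i=(i+2)\theta^2$. Then $E_i\le L+2\le L^2$, and every witness has $D(q\|P)\le E_i$. The function $\varphi=F(i\theta^2,\cdot)$ lies below the line by~(\ref{below}). At a witness of class $0$, (\ref{modulus}) and~(\ref{witness}) give
\[
R+\nu\Delta-\varphi(\nu)\le2\theta^2+\frac{2L\theta^2}{\sqrt{E_i}}\le\kappa_i\theta^2,\qquad\kappa_i=\frac{4L}{\sqrt{E_i}}\ge1.
\]
Apply Lemma~\ref{lem:count} and sum over the possible values of $i$:
\begin{align}
\|N_{m,0}\|^{3/2}\le C\,2^{-m}L^{7/2}\sum_i\theta^2E_i^{-7/8}
\le C\,2^{-m}L^{7/2}\int_0^{L+2}E^{-7/8}\,\mathrm dE\le C\,2^{-m}L^{29/8}. \label{class0}
\end{align}

Both~(\ref{classr}) and~(\ref{class0}) are at most $C2^{-m-r/4}L^{15/4}$. Minkowski's inequality now yields
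\[
\|N_k\|\le CL^{5/2}\sum_{m,r\ge0}2^{-2m/3-r/6}\le CL^{5/2}.
\]
This proves~(\ref{moment}).\hfill\IEEEQED

\subsubsection{Counting active cells at almost every point}
It remains to prove the last claim of part c). If $\EM(R|\Delta)=\infty$, then $N_k=0$ for large $k$ by~(\ref{expression}). At any other point of $\Omega$, put $E=\EM(R|\Delta)>0$. Then $\RM(E|\Delta)=R$. Indeed, $\RM(E|\Delta)\ge R$ by definition, and the reverse inequality follows from~(\ref{below}) and~(\ref{modulus}).

We discard two null sets. The first consists of the points at which
\[
A=\sup_{u>0}\frac{\bar E(R|\Delta)-\bar E(R-u|\Delta)}{u}
\]
is infinite. It is null because $\bar E(\cdot|\Delta)$ is bounded and monotone, hence differentiable almost everywhere.

For the second, note that $\RM(E|\cdot)$ is convex by~(\ref{RMF}). So for almost every pair $(E,\Delta)$ of positive numbers,
\begin{align}
\RM(E|\Delta+s)+\RM(E|\Delta-s)-2\RM(E|\Delta)=O(s^2)\quad\text{as }s\to0. \label{Alexandrov}
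\end{align}
The map $(E,\Delta)\mapsto(\RM(E|\Delta),\Delta)$ is locally Lipschitz for $E,\Delta>0$, by~(\ref{modulus}) and the bound $\nu\le L/\Delta$ on optimal slopes. It therefore sends the exceptions to~(\ref{Alexandrov}) to a null set, which we discard.

At a remaining point, (\ref{witness2}) and~(\ref{active}) give $u^2/\theta_k^2\le Au+\theta_k^2$ for the witness of every active cell. Hence $u\le(A+1)\theta_k^2$. Since $D(q\|P)\le E+\theta_k^2$, (\ref{modulus}) gives
\[
F(E,\nu)-\nu\Delta\ge\RM(E|\Delta)-\big(A+1+L/\sqrt E\big)\theta_k^2.
\]
The argument for~(\ref{width}) applies equally to $\varphi=F(E,\cdot)$ on $[0,\infty)$ when $s<\Delta$. With $s=\theta_k$ and~(\ref{Alexandrov}), it shows that these slopes lie in an interval of length $O(\theta_k)$. Each cell has length at least $\theta_k/(2L)$, so $N_k=O(1)$. Theorem~\ref{thm:main} is proved.\hfill\IEEEQED

\appendices
\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}
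We begin with the cost of one cell.

\begin{lemma}\label{lem:cell}
Let $(R,\Delta)\in(0,L]\times(0,1]$ and put $H=k_\delta+M$. Line 2 of Algorithm~\ref{alg:search}, and the evaluation of any cell of depth at most $k_\delta$, each need $O(H^2)$ values of $\Gamma$. These values are needed at rational points of $O(H)$ bits and to accuracy $2^{-O(H)}$. For rational $P$ and $d$, each task takes time polynomial in $H$ and the input length.
\end{lemma}
\begin{IEEEproof}
Consider ternary search for the minimum of a convex function $g$ whose values are known within $\tau$. Let $x_1<x_2$ be the trisection points. If the computed value at $x_1$ is at most that at $x_2$, discard the right third. Then $g(x_2)\ge g(x_1)-2\tau$, and convexity gives $g\ge g(x_2)-2\tau$ on the discarded part. The other case is symmetric. Thus each step raises the minimum by at most $2\tau$. If $g$ is $\Lambda$-Lipschitz on an interval of length $\lambda$, a computed value after $j$ steps has error at most $(2j+1)\tau+\Lambda\lambda(2/3)^j$.

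On every cell, $R+\nu\Delta\le3L$, $\Gamma\ge0$ and $c_I\ge\theta_k^2/8$. Since $K_I(0,\nu)=0$, we may restrict $\rho$ to $[0,24L/\theta_k^2]$. By~(\ref{dual}), $\Gamma$ is $L$-Lipschitz in $\rho$ and $\rho$-Lipschitz in $\nu$. As $L\le2^M$, all interval lengths and Lipschitz constants for $K_I$ are at most $2^{O(H)}$. Two nested searches of $O(H)$ steps therefore find $\ell(I)$ within $\theta_k^2/2$. Subtracting $\theta_k^2/2$ gives~(\ref{evaluate}).

For line 2, apply ternary search to the concave maximization~(\ref{RD}) with $q=P$ on $[0,2^M]$. Values of $f(P,\nu)$ are obtained from $\Gamma$ at a small $\rho$, because~(\ref{dual}) and~(\ref{Pinsker}) imply
\[
0\le\Gamma(\rho,\nu)/\rho-f(P,\nu)\le\rho L^2/4.
\]
Both tasks read only $O(H)$ digits of $R$ and $\Delta$. The integer $M$ is determined by the position of the leading digit of $\Delta$, since $L$ is a power of two.

To compute $\Gamma$, we use the following consequence of the ellipsoid method~\cite[Theorem 4.3.13]{GLS}. Given approximate values of a convex $\Lambda$-Lipschitz function on a Euclidean space, its minimum over the probability simplex can be found within $\tau$ in oracle time polynomial in the dimension and $\log((2+\Lambda)/\tau)$.

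Let $0<\gamma\le1/(2|\Y|)$. Let $\psi(z)=-\log z$ for $z\ge\gamma$, and extend $\psi$ by its tangent line for $z<\gamma$. With $z_x(p)=\sum_yp(y)\e^{-\nu d(x,y)}$, put
\[
g(p)=\log\sum_xP(x)\e^{\rho\psi(z_x(p))}.
\]
This function is convex on the whole space and $(\rho/\gamma)$-Lipschitz in the $\ell_1$ norm. It can be evaluated in polynomial time after the largest exponent is factored out. On the simplex it is at most the objective of~(\ref{Gamma}). Conversely, each row of $d$ has a zero, so the distribution $p'(y)=(1-|\Y|\gamma)p(y)+\gamma$ satisfies $z_x(p')\ge(1-|\Y|\gamma)\max\{z_x(p),\gamma\}$. Hence
\[
\min g\le\Gamma(\rho,\nu)\le\min g+2\rho|\Y|\gamma.
\]
It suffices to take $\gamma=2^{-CH}/|\Y|$.
\end{IEEEproof}

\textit{Proof of a):}
If line 2 returns $0$, then $R-\delta\le R(\Delta|P)$, and~(\ref{output}) holds. Otherwise $(R,\Delta)\in\Omega$. The list always covers $[0,2^M-1]$. By~(\ref{goodcell}), the selected cell therefore has $\hat\ell(I)\le\EM(R|\Delta)$. If the algorithm returns $L$, then $\bar E(R|\Delta)=L$, and~(\ref{output}) holds again.

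Every other selected cell has $\hat\ell(I)\le\bar E(R|\Delta)$, so it is active by~(\ref{evaluate}). At depth $k=k_\delta$ we have $\theta_k\le\delta/L$. The witness then satisfies $u^2/\theta_k^2\le L+1\le L^2$, so $u\le\delta$. By~(\ref{witness}) and~(\ref{witness2}), $\hat\ell(I)\ge\bar E(R-\delta|\Delta)-\delta$.

There are fewer than $M2^{k_\delta+1}\le8ML^2/\delta$ cells of depth at most $k_\delta$. Only active cells are split, so the number of tasks covered by Lemma~\ref{lem:cell} is also at most
\begin{align}
T_\delta(R,\Delta)=1+M+2\cdot\mathbf 1_\Omega(R,\Delta)\sum_{k<k_\delta}N_k(R,\Delta). \label{Tdelta}
\end{align}
By Theorem~\ref{thm:main} c), this is $O(\log(1/\delta))$ almost everywhere.\hfill\IEEEQED

\textit{Proof of b):}
Part a) gives $E^-\le\bar E(R|\Delta)\le E^+$ and
\begin{align}
E^+-E^-\le\bar E(R+\delta_t|\Delta)-\bar E(R-\delta_t|\Delta)+2\delta_t. \label{gap}
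\end{align}
Thus the algorithm halts at continuity points. If it halts with $E^->L-1$, the exponent is infinite. Otherwise $E^+<L$, so the exponent is finite and equals $\bar E(R|\Delta)$.\hfill\IEEEQED

\textit{Proof of c) and d):}
By~(\ref{gap}), round $t\ge1$ is reached only on
\[
\mathcal A_t=\{(R,\Delta)\in\mathcal Q:\ \bar E(R+\delta_{t-1}|\Delta)-\bar E(R-\delta_{t-1}|\Delta)>\epsilon/2\}.
\]
For fixed $\Delta$, the function $\bar E$ increases from $0$ to $L$. The difference in this definition therefore has integral $2\delta_{t-1}L$ over all real $R$. So $\mathcal A_t$ has area at most $2^{1-t}L$. The same bound holds for $\mathcal A_0=\mathcal Q$.

Write $k(t)=k_{\delta_t}\le C(t+\log(L/\epsilon))$, and note that $M\le k(t)+\log_2(1/\Delta)$. By~(\ref{moment}) and~(\ref{Tdelta}), the function
\[
U_t(R,\Delta)=T_{\delta_t}(R,\Delta)+T_{\delta_t}(R+\delta_t,\Delta)
\]
has $3/2$-norm at most $CL^{5/2}k(t)$ on $\mathcal Q$. For fixed $a\ge0$, the function $(k(t)+M)^a$ has $6$-norm at most $C_aL^{1/6}k(t)^a$, where $C_a$ depends only on $a$. H\"older's inequality with exponents $3/2$, $6$ and $6$ gives
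\begin{align*}
\sum_{t\ge0}\iint_{\mathcal A_t}U_t\,(k(t)+M)^a\,\mathrm dR\,\mathrm d\Delta
&\le C_aL^{17/6}\sum_{t\ge0}2^{-t/6}k(t)^{a+1}\\
&\le C_aL^3\log^{a+1}(L/\epsilon).
\end{align*}
By Lemma~\ref{lem:cell}, the choices $a=0$ and $a=2$ prove c). For d), take $a$ to be the degree of the polynomial in that lemma, and note that $L$ is at most a constant times the input length. The list has at most $2^{O(H)}$ entries, so keeping it in a balanced search tree adds only a polynomial cost per cell.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:inverse}}\label{app:inverse}
By~(\ref{dual}), $\mu\Gamma(1/\mu,\nu)=\max_q[f(q,\nu)-\mu D(q\|P)]$. This is convex in $\mu$, and so is $c_I(\nu)/\mu$. Concavity in $\nu$ follows from Theorem~\ref{thm:main} a) with $\rho=1/\mu$. Sion's theorem gives
\[
\inf_{\mu>0}\Big[\mu E+\mu\Gamma(1/\mu,\nu)+\frac{c_I(\nu)}\mu\Big]
=\max_{q:\,D(q\|P)\le E}\Big[f(q,\nu)+2\sqrt{c_I(\nu)(E-D(q\|P))}\Big].
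\]
The right-hand side lies between $F(E,\nu)$ and $F(E,\nu)+\theta_k\sqrt E$. The claim follows from~(\ref{RMF}), where the maximum is attained in $[0,2^M-1]$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
We encode an assignment in the digits of one parameter and linearize products of indicator variables. These devices are familiar from Matsui~\cite{Matsui} and from Sherali and Adams~\cite{SheraliAdams}. Hardness at every distortion level needs an additional quantitative property. Near the slope belonging to any level $\Delta$, a satisfying assignment must produce a gain much larger than the square of the distance to that slope. We obtain this by using a large base.

Put $B=(34n)^4$ and $\gamma=1/(32n)$. For $t\in[0,1)$, let $a_1,a_2,\ldots$ be its base-$B$ digits, and let $\beta_j$ be the fractional part of $B^jt$. Thus $t=\sum_{i\le j}a_iB^{-i}+\beta_jB^{-j}$. The \emph{assignment of $t$} makes variable $v$ true if and only if $a_{3n+v}$ is odd.

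\subsection{A linear system with one parameter}
The system $\Sigma(t)$ has non-negative variables $\pi_j(b)$ for $1\le j\le4n$, variables $\pi_{ij}(a,b)$ for $1\le i<j\le4n$, and a variable $\xi_\chi$ for each clause $\chi$. Here $a,b\in\{0,\ldots,B-1\}$. Its constraints are
\begin{gather}
\sum_a\pi_{ij}(a,b)=\pi_j(b),\qquad\sum_b\pi_{ij}(a,b)=\pi_i(a), \label{S1}\\
bB^{-j}\pi_j(b)\le t\pi_j(b)-\sum_{i<j}\sum_aaB^{-i}\pi_{ij}(a,b)\le(b+1)B^{-j}\pi_j(b), \label{S2}\\
\sum_\chi\xi_\chi\ge1,\qquad\xi_\chi\le\sum_{b\text{ falsifying the literal}}\pi_{3n+v}(b). \label{S3}
\end{gather}
The last inequality is imposed for each literal of $\chi$, where $v$ is the variable of that literal.

\begin{lemma}\label{lem:system}
If the assignment of $t$ falsifies $\Phi$, then $\Sigma(t)$ has a solution with entries in $\{0,1\}$. If it satisfies $\Phi$ and $\gamma\le\beta_j\le1-\gamma$ for $1\le j\le4n$, then every non-negative vector violates some constraint by at least $2B^{-5n-2}$.
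\end{lemma}
\begin{IEEEproof}
For the first claim, let $\pi_j$ be the indicator of $a_j$, let $\pi_{ij}(a,b)=\pi_i(a)\pi_j(b)$, and let $\xi$ be the indicator of one falsified clause.

For the second, suppose that all constraints hold within $\tau$. Put $\omega_j=B^{-j}\sum_b|b-a_j|\pi_j(b)$. The middle term of~(\ref{S2}) equals $B^{-j}(a_j+\beta_j)\pi_j(b)+e_j(b)$, where
\[
e_j(b)=\sum_{i<j}B^{-i}\Big[a_i\pi_j(b)-\sum_aa\,\pi_{ij}(a,b)\Big].
\]
By the first equation in~(\ref{S1}), the bracket has absolute value at most $a_i\tau+\sum_a|a-a_i|\pi_{ij}(a,b)$. By the second, these bounds sum over $b$ to at most $2B(B-1)\tau+B^i\omega_i$. Hence $\sum_b|e_j(b)|\le2B\tau+\sum_{i<j}\omega_i$.

The distance from $a_j+\beta_j$ to $[b,b+1]$ is at least $\gamma|b-a_j|$. So~(\ref{S2}) implies $\gamma B^{-j}|b-a_j|\pi_j(b)\le\tau+|e_j(b)|$. Summing over $b$ gives
\[
\gamma\omega_j\le3B\tau+\sum_{i<j}\omega_i.
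\]
By induction, $\sum_{j\le4n}\omega_j\le3B\tau(1+1/\gamma)^{4n}\le3B^{n+1}\tau$. Thus $\sum_{b\ne a_j}\pi_j(b)\le3B^{5n+1}\tau$ for every $j$. Each clause has a true literal, so~(\ref{S3}) gives $1-\tau\le n(3B^{5n+1}+1)\tau$. Therefore $\tau\ge1/(4nB^{5n+1})\ge2B^{-5n-2}$.
\end{IEEEproof}

\subsection{A matrix game}
For $z\in(0,1]$, take disjoint copies of $\Sigma(t_c(z))$, where
\[
t_c(z)=\frac z2+\frac c{B-1}\in[0,1),\qquad c=0,1,\ldots,\frac B2-1.
\]
We make the coefficients small integers as follows. Each inequality in~(\ref{S2}) compares $t\pi_j(b)$ with a sum $\sum_{i=1}^jB^{-i}\lambda_i$, where the $\lambda_i$ are linear forms with integer coefficients in $[0,B]$. Replace this sum by $y_1$, using new non-negative variables with $By_i=\lambda_i+y_{i+1}$ and $y_{j+1}=0$. Then multiply the inequalities containing $t_c(z)$ by $2(B-1)$.

If the new constraints hold within $\tau$, the old ones hold within $2\tau$. The solutions in Lemma~\ref{lem:system} extend with all $y_i\in[0,1]$. Write the resulting system as $g_r(w,z)\ge0$ for $1\le r\le U$, in $V$ non-negative variables $w$. Let $\mathcal W$ be the simplex $\{w\ge0:\sum_lw_l\le V\}$, which contains $[0,1]^V$. At its $l$-th vertex, $g_r=\alpha_{rl}+z\alpha'_{rl}$ with integers $\alpha_{rl}$ and $\alpha'_{rl}$. These integers, $U$ and $V$ are all bounded by a polynomial in $n$. Since $g_r$ is affine in $w$, the quantity
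\[
\mathrm{val}(z)=\max_{w\in\mathcal W}\min_{1\le r\le U}g_r(w,z)
\]
is the value of the matrix game $(\alpha_{rl}+z\alpha'_{rl})$.

\begin{lemma}\label{lem:game}
If $\Phi$ is unsatisfiable, then $\mathrm{val}(z)\ge0$ for all $z\in(0,1]$. If $\Phi$ is satisfiable, then for every $z\in[2B^{-3n},1-2B^{-3n}]$ there is a $z'$ with $|z'-z|<2B^{-3n}$ and $\mathrm{val}(z')\le-B^{-5n-2}$.
\end{lemma}
\begin{IEEEproof}
The first claim follows from Lemma~\ref{lem:system}. For the second, observe that $B^jt_c(z)\equiv B^jz/2+c/(B-1)\pmod1$. For each $j$, at most $4\gamma B+1$ values of $c$ put this number within $2\gamma$ of an integer. Since $3n(4\gamma B+1)<B/2$, some $t_c(z)$ has $2\gamma\le\beta_j\le1-2\gamma$ for all $1\le j\le3n$.

Form $t'$ by keeping the first $3n$ digits of this $t_c(z)$. Choose the next $n$ digits in $\{B/2,B/2+1\}$ so as to encode a satisfying assignment, and take $\beta_{4n}=1/2$. For $j<3n$, the fractional part $\beta_j$ changes by less than $1/B\le\gamma$. For $3n\le j\le4n$, it lies in $[1/2,1/2+2/B]$. So the second part of Lemma~\ref{lem:system} applies to $t'$. Take $z'=z+2(t'-t_c(z))$, for which $t_c(z')=t'$.
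\end{IEEEproof}

\subsection{The source and the distortion measure}
Append $U$ rows with $\alpha_{rl}=\alpha'_{rl}=0$, and put $Z=1+2\max_{r,l}\max\{|\alpha_{rl}|,|\alpha'_{rl}|\}$. The distortion matrix consists of one $3Z\times3Z$ circulant block for each pair $(r,l)$. Each row of this block contains the values $0$, $\frac12$ and $1$ with the positive multiplicities
\[
Z+\alpha_{rl},\qquad Z-\alpha_{rl}+\alpha'_{rl},\qquad Z-\alpha'_{rl}.
\]
Let $P$ be uniform. Then~(\ref{assumption}) holds. With $z=\e^{-\nu/2}$, the average of $\e^{-\nu d}$ over any row or column of block $(r,l)$ is
\begin{align}
\e^{-F_0(\nu)}+\frac{1-z}{3Z}(\alpha_{rl}+z\alpha'_{rl}). \label{block}
\end{align}
We regard mixed strategies of the game as distributions on $\X$ or $\Y$ that are uniform within blocks. Jensen's inequality gives
\begin{align}
f(q,\nu)\ge-\log\max_y\sum_xq(x)\e^{-\nu d(x,y)}. \label{Jensen}
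\end{align}
Let $q_0$ be uniform on the letters of the appended rows. Then $D(q_0\|P)=\log2$, and $f(q_0,\nu)\ge F_0(\nu)$ by~(\ref{block}) and~(\ref{Jensen}). Hence $\RM(E|\Delta)\ge R^\circ(\Delta)$ for $E\ge1$.

Suppose that $\Phi$ is unsatisfiable. For each $\nu$, take $p$ to be an optimal column strategy. By Lemma~\ref{lem:game} and~(\ref{block}), $\jmath_p(x,\nu)\le F_0(\nu)$ for all $x$. Thus $f(q,\nu)\le F_0(\nu)$ for all $q$, and $\RM(E|\Delta)=R^\circ(\Delta)$.

Suppose that $\Phi$ is satisfiable, and let $\Delta\in[\frac18,\frac38]$. The derivative $F_0'$ decreases strictly from $1/2$ to $0$, and $|F_0''|\le1/4$. So $R^\circ(\Delta)$ is attained at a stationary point $\nu$, for which $z=\e^{-\nu/2}$ lies in a fixed compact subset of $(0,1)$. Take $z'=\e^{-\nu'/2}$ from Lemma~\ref{lem:game}. For large $n$ we have $|\nu'-\nu|\le CB^{-3n}$, so
\[
F_0(\nu')-\nu'\Delta\ge R^\circ(\Delta)-CB^{-6n}.
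\]
Let $q_1$ be an optimal row strategy at $z'$. Put $q=(1-\lambda)q_0+\lambda q_1$ with $\lambda=1/(4\log|\X|)$. By convexity, $D(q\|P)\le\log2+1/4<1$. Since $\e^{-F_0}\le1$, (\ref{block}) and~(\ref{Jensen}) give
\[
f(q,\nu')\ge F_0(\nu')+\frac{\lambda(1-z')}{3Z}B^{-5n-2}\ge F_0(\nu')+B^{-5n-C}.
\]
For large $n$ the gain $B^{-5n-C}$ exceeds the loss $CB^{-6n}$ by at least $B^{-6n}=(34n)^{-24n}$. This proves the stated gap.

Finally, suppose that an algorithm as in the theorem exists. Run it with $\epsilon=B^{-6n}/8$ at a uniformly random point of $[1,2]\times[\frac18,\frac38]$, generating the digits when they are requested. Compute $R^\circ(\Delta)$ within $\epsilon$ by ternary search. The formula is satisfiable exactly when the difference of the two results exceeds $B^{-6n}/2$. Since $\log(1/\epsilon)=O(n\log n)$, this decides 3-SAT without error in expected polynomial time.\hfill\IEEEQED

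\end{document}
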